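\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\def\R{\mathbb{R}}
\def\rP{\mathbb{P}}
\def\sX{{\mathsf X}}
\def\sY{{\mathsf Y}}
\def\sU{{\mathsf U}}
\def\sZ{{\mathsf Z}}
\def\sE{{\mathsf E}}
\def\bu{{\bf u}}
\def\by{{\bf y}}
\def\bG{{\bf \Gamma}}

\theoremstyle{remark}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{Existence of Optimal Team Policies for All Costs: Exact Conditions under Full Support and for Prescribed Sensors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, in two settings, when sequential teams with compact action spaces have optimal policies for all nonnegative lower semi-continuous costs, unbounded costs included. The first setting is a fixed team with channels that are weakly continuous in the actions, uniformly absolutely continuous observation laws, and full support. Here existence is equivalent to continuity of the strategic measure in Saldi's topology on policies. For finite action spaces this becomes a cut-norm condition on the observation laws. In the second setting only the sensors are prescribed, while the prior and the signals fed to the sensors vary. Existence is then guaranteed in static teams exactly when at most one sensor is undominated, and in dynamic teams exactly when all sensors after the first are continuous in total variation. We apply the results to additive noise. We also show that Witsenhausen's counterexample has an optimal policy under every noise law with a density, and has none once its Gaussian noise is mixed with a singular law.
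\end{abstract}

\section{Introduction}

In the team model of Marschak \cite{Mar55} and Radner \cite{Rad62}, agents with different information minimize a common expected cost. Witsenhausen extended the model to agents whose actions affect later observations \cite{Wit75}. His counterexample \cite{Wit68} showed that such problems are hard even when they are linear, quadratic and Gaussian.

It is not clear in general that an optimal policy exists. Along a minimizing sequence the agents may coordinate through finer and finer features of their observations, and the limiting correlation need not come from any policy.

Several sufficient conditions are known. Gupta, Y\"uksel, Ba\c{s}ar and Langbort \cite{GYBL15} and Y\"uksel and Saldi \cite{YS17} gave conditions under which the set of strategic measures is closed. Saldi \cite{Sal17} instead put a $w^*$-topology on the policies. He proved existence for static teams whose channels are continuous in total variation, and for dynamic teams whose channels have lower semi-continuous densities. Y\"uksel \cite{Yuk20} covered teams that admit Witsenhausen's static reduction \cite{Wit88} to independent observations, assuming regularity in the actions only. This remains the standard tool; see \cite{ZB26} for a recent use. It parallels the absolute continuity condition of Milgrom and Weber for games \cite{MW85}. Common information is treated in \cite{Sal23}, and \cite{SY22} surveys the subject.

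These results leave open whether the conditions belong to the problem or to the method. The set of strategic measures need not be closed \cite{YS17}, and expected costs need not be continuous \cite{Sti11}, but neither fact prevents a minimum from being attained. For games with purely atomic types, Hellman and Levy \cite{HL17} have an exact condition for the existence of equilibria. Our aim is to find exact conditions for teams in the model of \cite{Sal17}. Say that a team has the \emph{existence property} if every nonnegative lower semi-continuous cost has an optimal policy. Action spaces are compact in the first two groups of results below.

\emph{A fixed team.} Suppose that the channels are weakly continuous in the actions and that the observation laws are uniformly absolutely continuous. Both conditions are automatic if the team is static or has finitely many actions. Suppose also that the team has full support, which holds, for example, if the sensors return independent noise with some positive probability. Theorem~\ref{main} shows that four properties are then equivalent: the existence property, continuity in the topology of \cite{Sal17}, closedness of the set of strategic measures, and static reduction up to a uniformly small error. Thus, under these assumptions, no method can prove the existence property for a team on which that topology fails. Theorems~\ref{finite}, \ref{identical} and \ref{leader} make the condition explicit.

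\emph{Prescribed sensors.} Now drop full support. Fix the sensors, and let the prior and the signals fed to the sensors vary. All resulting static teams have the existence property if and only if at most one sensor is undominated (Theorem~\ref{static2}). If the input laws are fixed as well, the condition is that at most one observation operator is non-compact (Theorem~\ref{static1}). For dynamic teams with signals continuous in the actions, it is that all sensors after the first are continuous in total variation (Theorem~\ref{dynamic}). The counterexamples in these three theorems have bounded costs.

\emph{Applications.} For additive noise and inputs with densities, the dividing line in static teams is decay of the characteristic function of the noise. This gives existence in teams that have no reduction to independent observations. In one natural family, the existence property fails exactly when a parameter is a Pisot number other than $2$. We also show that any singular contamination of the noise in Witsenhausen's counterexample destroys its optimal policy, with the quadratic cost unchanged.

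The main step is to turn a discontinuity into a cost whose infimum is not attained. Full support lets a cost function reproduce every finite model of the team inside the team itself. We subtract a mixture of these models from the original cost, and choose the mixture by Simons' inequality \cite{Sim72}. The idea of deducing compactness from attainment goes back to James \cite{Jam64}, and for operators to Holub \cite{Hol73}. We do not characterize fixed teams without full support, and the cost constructed in Theorem~\ref{main} may be unbounded.

Section~\ref{model} describes the model. Section~\ref{topo} proves the equivalence of existence and continuity. Sections~\ref{stat} and \ref{dyn} treat static and dynamic teams. Sections~\ref{add} and \ref{wit} contain the applications, and Section~\ref{conc} lists what remains open.

\subsection{Notation and Conventions}

For a Polish space $\sE$, we write $C_b(\sE)$ and $C_c(\sE)$ for the continuous real functions that are bounded and compactly supported, respectively. Probability measures carry the weak topology, and $d_{TV}(\mu,\nu)=\sup_A|\mu(A)-\nu(A)|$. For a kernel $W$ we put $Wf(z)=\int f(y)W(dy|z)$. We write $\bu=(u_1,\ldots,u_N)$ and $\bu^{<i}=(u_1,\ldots,u_{i-1})$, and use the same convention for product spaces. \emph{Weights} are numbers $a_n\ge0$ with $\sum_{n\ge1}a_n=1$.

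\section{Intrinsic Model for Sequential Teams}\label{model}

The state space $\sX$ and the observation spaces $\sY_i$ are Polish, and the action spaces $\sU_i$ are locally compact and Polish. Put $\sY=\prod_i\sY_i$ and $\sU=\prod_i\sU_i$. The state $x$ has law $\rP$, and Agent~$i$ observes $y_i\sim W_i(\,\cdot\,|x,\bu^{<i})$, where $W_i$ is a Borel stochastic kernel. The team is \emph{static} if no $W_i$ depends on the actions.

A \emph{policy} $\gamma=(\gamma_1,\ldots,\gamma_N)$ consists of stochastic kernels $\gamma_i(du_i|y_i)$. Its strategic measure is
\[
S_\gamma(dx,d\by,d\bu)=\rP(dx)\prod_{i=1}^N W_i(dy_i|x,\bu^{<i})\,\gamma_i(du_i|y_i),
\]
and we write $J_c(\gamma)=\int c\,dS_\gamma$. Let $P_\bu$ be the law of $(x,\by)$ when the actions are held constant at $\bu$, and let $P^\sY_\bu$ be its marginal on $\sY$. If $\sU$ is finite, then
\begin{equation}\label{dens}
S_\gamma(dx,d\by,\{\bu\})=P_\bu(dx,d\by)\prod_i\gamma_i(\{u_i\}|y_i).
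\end{equation}

\begin{definition}
A \emph{cost} is a Borel function $c:\sX\times\sY\times\sU\to[0,\infty]$ that is lower semi-continuous in $(\by,\bu)$ for each $x$. If the team is static or $\sU$ is finite, we require lower semi-continuity only in $\bu$. The team has the \emph{existence property} if $J_c$ attains its infimum for every cost $c$.
\end{definition}

Randomization does not affect existence. Indeed, $\gamma_i(\,\cdot\,|y_i)$ is the law of $\phi_i(y_i,\omega_i)$ for a Borel map $\phi_i$ and a uniform variable $\omega_i$. By Fubini's theorem, $J_c(\gamma)$ is an average of costs of deterministic policies, and one of these is at most $J_c(\gamma)$. Hence the two infima agree, and an optimal policy can always be chosen deterministic.

\subsection{Auxiliary Results}

\begin{proposition}[{\cite[Proposition~3.4.6]{EK86}}]\label{prod}
Probability measures $\lambda_n$ on a finite product of Polish spaces converge weakly to a probability measure $\lambda$ if $\int g\,d\lambda_n\to\int g\,d\lambda$ whenever $g$ is a product of bounded continuous functions of the single coordinates.
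\end{proposition}

\begin{proposition}[{\cite{Val90}}]\label{young}
Let $\lambda_n\to\lambda$ weakly on a product $\sE_1\times\sE_2$ of Polish spaces, and let all $\lambda_n$ have the same marginal on $\sE_1$. If $g\ge0$ is Borel and lower semi-continuous in its second variable, then $\int g\,d\lambda\le\liminf_n\int g\,d\lambda_n$. In particular, the integrals converge if $g$ is bounded, Borel, and continuous in its second variable.
\end{proposition}

It follows that, for every cost $c$,
\begin{equation}\label{lsc}
S_{\gamma^n}\to S_\gamma\quad\Longrightarrow\quad J_c(\gamma)\le\liminf_nJ_c(\gamma^n).
\end{equation}
In general take $\sE_1=\sX$, and in a static team take $\sE_1=\sX\times\sY$. If $\sU$ is finite, then by \eqref{dens} all strategic measures are bounded by one finite measure. Weak convergence then gives convergence of the integrals of all bounded Borel functions, and \eqref{lsc} follows by truncation.

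\begin{proposition}[Simons' inequality \cite{Sim72}]\label{simons}
Let $F_n$ be uniformly bounded real functions on a set $D$. Suppose that $\sum_na_nF_n$ attains its supremum on $D$ for all weights $(a_n)$. Then
\[
\inf\Bigl\{\sup_DF:\ F\in\mathrm{conv}\{F_n:n\ge1\}\Bigr\}\le\sup_{s\in D}\limsup_nF_n(s).
\]
\end{proposition}

We use it in the following form.

\begin{lemma}\label{james}
Let $G_n$ be uniformly bounded continuous functions on a topological space, converging pointwise to $J$. If $J$ is not lower semi-continuous, then there are weights $(a_n)$ such that $J-\sum_na_nG_n$ does not attain its infimum.
\end{lemma}

\begin{proof}
Suppose that all these infima are attained. Fix $k$ and apply Proposition~\ref{simons} to the functions $G_n-J$, $n\ge k$, which tend to zero pointwise. We obtain $H_k\in\mathrm{conv}\{G_n:n\ge k\}$ with $H_k-1/k\le J$. Since $H_k\to J$ pointwise, $J=\sup_k(H_k-1/k)$. A supremum of continuous functions is lower semi-continuous.
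\end{proof}

\section{Existence of the Optimal Strategy and Continuity in the Policies}\label{topo}

\subsection{Topology on the Set of Policies}

Fix reference probability measures $\mu_i$ on $\sY_i$, and identify kernels that agree $\mu_i$-a.e. In the topology of \cite{Sal17}, $\gamma_i^n\to\gamma_i$ if and only if
\[
\int e(u)\,\gamma_i^n(du|\,\cdot\,)\to\int e(u)\,\gamma_i(du|\,\cdot\,)\quad\text{weak$^*$ in }L_\infty(\mu_i),\qquad\text{for all } e\in C_c(\sU_i).
\]
The sub-stochastic kernels form a compact metrizable space, and the stochastic kernels form a closed subset if $\sU_i$ is compact \cite[Section~3.1]{Sal23}. Let $\bG$ be the set of policies with the product topology. Put
\[
I_\gamma(d\by,d\bu)=\prod_i\mu_i(dy_i)\,\gamma_i(du_i|y_i).
\]
This is the strategic measure of a team with independent observations. By Proposition~\ref{prod}, $\gamma\mapsto I_\gamma$ is continuous when $\sU$ is compact.

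\begin{assumption}\label{as1}
The action spaces are compact, and the following hold for each $i$.
\begin{itemize}
\item[(a)] For every $x$, the measure $W_i(\,\cdot\,|x,\bu^{<i})$ is weakly continuous in $\bu^{<i}$.
\item[(b)] $\sup_\gamma S_\gamma(y_i\in A)\to0$ as $\mu_i(A)\to0$.
\end{itemize}
\end{assumption}

By (b), changing $\gamma_i$ on a $\mu_i$-null set does not change $S_\gamma$.

\begin{remark}\label{rem1}
Assumption~\ref{as1} holds in every static team with compact action spaces, with $\mu_i$ the law of $y_i$. By \eqref{dens} it also holds in every team with finite action spaces, with $\mu_i$ the average over $\bu$ of the laws of $y_i$ under $P_\bu$. The channels are arbitrary in both cases.
\end{remark}

\begin{assumption}[full support]\label{as2}
There is a finite-valued cost $\kappa$ such that, for every policy $\gamma$, the marginal of the measure $\kappa\,dS_\gamma$ on $\sY\times\sU$ is $I_\gamma$.
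\end{assumption}

\begin{remark}\label{rem2}
Assumption~\ref{as2} holds in each of the following cases.
\begin{itemize}
\item[(i)] The team is static or $\sU$ is finite, and $\bigotimes_i\mu_i\ll P^\sY_\bu$ for all $\bu$. Take for $\kappa$ the Radon--Nikodym derivative. This is the reverse of the usual absolute continuity condition: whatever is possible for independent observations must be possible in the team.
\item[(ii)] On a set $\sX_0$ of states with $\rP(\sX_0)>0$, each $W_i$ has a strictly positive Borel density $q_i$ with respect to $\mu_i$, continuous in $(y_i,\bu^{<i})$. Take $\kappa=1_{\sX_0}/(\rP(\sX_0)\prod_iq_i)$.
\end{itemize}
\end{remark}

We next construct finite models. Let $\mu$ be a probability measure on a Polish space. For each $n$, choose a compact set $K$ with $\mu(K)>1-1/n$ and cover it by finitely many open sets of diameter less than $1/n$. Let $(\rho_k)$ be a continuous partition of unity subordinate to these sets and the complement of $K$. Discard the members with $\mu(\rho_k):=\int\rho_k\,d\mu=0$, and put
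\begin{equation}\label{Q}
Q_n(dy'|y)=\sum_k\frac{\rho_k(y)\rho_k(y')}{\mu(\rho_k)}\,\mu(dy').
\end{equation}
This kernel is stochastic for $\mu$-a.e.\ $y$ and symmetric with respect to $\mu$. It moves points of $K$ by less than $1/n$. Hence $Q_nf\to f$ in $L_1(\mu)$ for bounded Lipschitz $f$. Since $Q_n$ is a contraction, the same holds for all $f\in L_1(\mu)$.

Apply this construction to each $\mu_i$, and let $Q_n\gamma$ be the policy with components $\int\gamma_i(\,\cdot\,|y')\,Q_{n}(dy'|y_i)$. Part (ii) of the next lemma is close in spirit to the approximation theorem of Hogeboom-Burr and Y\"uksel \cite{HY21}.

\begin{lemma}\label{models}
Suppose Assumption~\ref{as1} holds, and let $c\in C_b(\sX\times\sY\times\sU)$.
\begin{itemize}
\item[(i)] There are $c_n\in C_b(\sY\times\sU)$, nonnegative if $c$ is, such that $J_c(Q_n\gamma)=\int c_n\,dI_\gamma$ for all $\gamma$.
\item[(ii)] $J_c(Q_n\gamma)\to J_c(\gamma)$ for every $\gamma$.
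\item[(iii)] If $J_c$ is continuous on $\bG$, the convergence in (ii) is uniform.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Let $(\rho_{i,k})_k$ be the partition used for $\mu_i$. Up to a null set, the $i$th component of $Q_n\gamma$ is $\sum_k\rho_{i,k}(y_i)\bar\gamma_{i,k}$, where the measure
\[
\bar\gamma_{i,k}=\frac1{\mu_i(\rho_{i,k})}\int\rho_{i,k}(y)\,\gamma_i(\,\cdot\,|y)\,\mu_i(dy)
\]
does not depend on $y_i$. By Fubini's theorem,
\[
J_c(Q_n\gamma)=\sum_{\bf k}\int C_{\bf k}(\bu)\prod_i\bar\gamma_{i,k_i}(du_i),\qquad C_{\bf k}(\bu)=\int c(x,\by,\bu)\prod_i\rho_{i,k_i}(y_i)\,P_\bu(dx,d\by).
\]
Each $C_{\bf k}$ is continuous, by Assumption~\ref{as1}-(a) and dominated convergence. Take
\[
c_n(\by,\bu)=\sum_{\bf k}C_{\bf k}(\bu)\prod_i\frac{\rho_{i,k_i}(y_i)}{\mu_i(\rho_{i,k_i})}.
\]

(ii) Let $E_n$ and $E$ denote expectation under $Q_n\gamma$ and $\gamma$. We show by induction on $i$ that the law of $H_i=(x,y_1,u_1,\ldots,y_i,u_i)$ converges weakly. The law of $H_0=x$ is fixed. Let $a,b,e$ be bounded and continuous, and put $f(y)=\int e\,d\gamma_i(\,\cdot\,|y)$. By Proposition~\ref{prod}, we must prove
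\[
E_n\bigl[a(H_{i-1})\,b(y_i)\,Q_nf(y_i)\bigr]\to E\bigl[a(H_{i-1})\,b(y_i)\,f(y_i)\bigr].
\]
Choose a continuous $f'$ with $|f'|\le\|e\|_\infty$ that is close to $f$ in $L_1(\mu_i)$. For large $n$ it is also close to $Q_nf$. By Assumption~\ref{as1}-(b), replacing $Q_nf$ and $f$ by $f'$ changes both sides by an arbitrarily small amount, uniformly in large $n$. After this replacement, both sides are expectations of $a(H_{i-1})\,W_i(bf')(x,\bu^{<i})$. This function is bounded, Borel in $x$, and continuous in the other variables. The induction hypothesis and Proposition~\ref{young} give the convergence.

(iii) Suppose $\gamma^n\to\gamma$. For $b\in L_1(\mu_i)$ and $f_n(y)=\int e\,d\gamma^n_i(\,\cdot\,|y)$ we have $\int b\,Q_nf_n\,d\mu_i=\int(Q_nb)f_n\,d\mu_i$, and $Q_nb\to b$ in $L_1(\mu_i)$. Hence $Q_n\gamma^n\to\gamma$, and so $J_c(Q_n\gamma^n)-J_c(\gamma^n)\to0$. The same argument applies along subsequences. Since $\bG$ is compact, the convergence is uniform.
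\end{proof}

\subsection{Existence of Team-Optimal Policies}

The following theorem is our main result.

\begin{theorem}\label{main}
Suppose Assumptions~\ref{as1} and \ref{as2} hold. Then the following are equivalent.
\begin{itemize}
\item[(a)] The team has the existence property.
\item[(b)] The map $\gamma\mapsto S_\gamma$ is continuous on $\bG$.
\item[(c)] The set $\{S_\gamma:\gamma\in\bG\}$ is weakly closed.
\item[(d)] For every $c\in C_b(\sX\times\sY\times\sU)$ and $\varepsilon>0$, there is $\tilde c\in C_b(\sY\times\sU)$ such that $|J_c(\gamma)-\int\tilde c\,dI_\gamma|\le\varepsilon$ for all $\gamma$.
\end{itemize}
If they fail, there is a cost $c^*$ that has no optimal policy and satisfies $J_{c^*}(\gamma)\le2$ for all $\gamma$. The implications (d)$\Leftrightarrow$(b)$\Rightarrow$(c)$\Rightarrow$(a) do not need Assumption~\ref{as2}.
\end{theorem}

\begin{proof}
Parts (i) and (iii) of Lemma~\ref{models} give (b)$\Rightarrow$(d). Conversely, (d) makes each such $J_c$ a uniform limit of continuous functions, which gives (b). Since $\bG$ is compact, (b) implies (c).

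The strategic measures form a tight set: the law of $x$ is fixed, $\sU$ is compact, and the laws of $y_i$ are tight by Assumption~\ref{as1}-(b). Under (c) this set is therefore compact, and (a) follows from \eqref{lsc}.

It remains to show that (a) fails if (b) fails. In that case $J_c$ is discontinuous for some continuous $c$ with $0\le c\le1$. Replacing $c$ by $1-c$ if necessary, we may assume that $J_c$ is not lower semi-continuous. Put $G_n(\gamma)=J_c(Q_n\gamma)\in[0,1]$. Lemma~\ref{models}-(i), applied to $1-c$, gives nonnegative $\bar c_n\in C_b(\sY\times\sU)$ with
\[
1-G_n(\gamma)=\int\bar c_n\,dI_\gamma=\int\kappa\,\bar c_n\,dS_\gamma .
\]
The second equality is Assumption~\ref{as2}. The first shows that $G_n$ is continuous, and $G_n\to J_c$ pointwise by Lemma~\ref{models}-(ii). Let $(a_n)$ be the weights given by Lemma~\ref{james}, and define
\[
c^*=c+\sum_na_n\,\kappa\,\bar c_n .
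\]
This is a countable sum of costs, hence a cost. By monotone convergence,
\[
J_{c^*}=1+J_c-\sum_na_nG_n .
\]
This function is at most $2$ and does not attain its infimum.
\end{proof}

Any team acquires full support under an arbitrarily rare failure of its sensors. For $0<\varepsilon<1$, define the \emph{team with outage probability $\varepsilon$} as follows. Append to the state an independent bit that equals one with probability $\varepsilon$. When the bit equals one, replace each $W_i$ by $\mu_i$.

\begin{corollary}\label{outage}
Suppose Assumption~\ref{as1} holds, and let $0<\varepsilon<1$. The team with outage probability $\varepsilon$ has the existence property if and only if $\gamma\mapsto S_\gamma$ is continuous for the original team.
\end{corollary}

\begin{proof}
The new team satisfies Assumption~\ref{as1}, and it satisfies Assumption~\ref{as2} by Remark~\ref{rem2}-(ii). Its strategic measure is $(1-\varepsilon)\,\delta_0\otimes S_\gamma+\varepsilon\,\delta_1\otimes\rP\otimes I_\gamma$. The second term is continuous in $\gamma$, so Theorem~\ref{main} gives the claim.
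\end{proof}

\begin{remark}
Assumption~\ref{as2} cannot be omitted from Theorem~\ref{main}. Let two agents with actions $\pm1$ observe the same uniform variable on $[0,1]$. Pointwise minimization gives the existence property. If both agents use the $n$th Rademacher function, then $E[u_1u_2]=1$. These policies converge to independent fair coin tosses, for which $E[u_1u_2]=0$, so (b) fails. By Corollary~\ref{outage}, even this classical information structure loses the existence property under an arbitrarily rare outage.
\end{remark}

For finite action spaces, the condition can be read off from the observation laws. The \emph{cut norm} of a finite signed measure $R$ on $\sY$ is
\[
\|R\|_\square=\sup_{A_1,\ldots,A_N}|R(A_1\times\cdots\times A_N)|.
\]

\begin{theorem}\label{finite}
Let each $\sU_i$ be finite with at least two points, let the channels be arbitrary, and let $\mu_i$ be as in Remark~\ref{rem1}. Suppose that $\bigotimes_i\mu_i\ll P^\sY_\bu$ for all $\bu$. Then the team has the existence property if and only if each $P^\sY_\bu$ is a limit, in cut norm, of finite measures that are absolutely continuous with respect to $\bigotimes_i\mu_i$.
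\end{theorem}

\begin{proof}
Theorem~\ref{main} applies by Remarks~\ref{rem1} and \ref{rem2}. Fix $\bu$, and let $c$ be the indicator of this action profile. By \eqref{dens}, $J_c(\gamma)=\int\prod_if_i\,dP^\sY_\bu$, where $f_i=\gamma_i(\{u_i\}|\,\cdot\,)$ can be any Borel function with values in $[0,1]$. By \eqref{Q}, $J_c(Q_n\gamma)=\int\prod_if_i\,dR_n$ for a measure $R_n\ll\bigotimes_i\mu_i$. If the existence property holds, Lemma~\ref{models}-(iii) gives $\|P^\sY_\bu-R_n\|_\square\to0$.

Conversely, if $R\ll\bigotimes_i\mu_i$, the map $(f_i)\mapsto\int\prod_if_i\,dR$ is weak$^*$ continuous on $[0,1]$-valued functions. This is because the density of $R$ is an $L_1$-limit of sums of products. Writing $f_i=\int_0^11_{\{f_i>t\}}\,dt$, we see that this map differs from the one defined by $P^\sY_\bu$ by at most $\|P^\sY_\bu-R\|_\square$. Hence the latter map is continuous as well.

Now let $\gamma^n\to\gamma$ and take $f_i=1_{A_i}\gamma^n_i(\{u_i\}|\,\cdot\,)$. The integrals over rectangles of the densities in \eqref{dens} converge. These densities are bounded functions of $\by$, so they converge weak$^*$ in $L_\infty(P^\sY_\bu)$, and hence in $L_\infty(P_\bu)$. This gives (b) of Theorem~\ref{main}.
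\end{proof}

A singular law can be such a limit. Examples are given in Section~\ref{add}. Others come from the weak continuity theorems of \cite{JMR95,Chr22}, which concern three or four noiseless scalar measurements of a planar state under non-degeneracy hypotheses.

\subsection{Compact Channels}

We now give a condition on single channels that implies continuity. The action spaces need not be compact here. The proof extends the continuity argument of \cite{Sal17} and uses no densities.

\begin{definition}\label{cpt}
The channel $W_i$ is \emph{compact} if it satisfies Assumption~\ref{as1}-(a) and
\[
\sup_{\bu^{<i}\in K}|W_if_n(x,\bu^{<i})|\to0\quad\text{in }\rP\text{-probability}
\]
for every compact $K\subset\sU^{<i}$ and all uniformly bounded Borel $f_n$ that tend to zero weak$^*$ in $L_\infty(\mu_i)$.
\end{definition}

The supremum is measurable for the completion of $\rP$. Consider a static channel, with $\mu_i$ the law of $y_i$. The operator $W_i:L_\infty(\mu_i)\to L_1(\rP)$ is weak$^*$-to-weak continuous, and the unit ball of $L_\infty(\mu_i)$ is weak$^*$ sequentially compact. In this case Definition~\ref{cpt} therefore says exactly that the operator is compact.

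\begin{theorem}\label{suff}
Let $\mu_1$ be the law of $y_1$, and suppose that $W_2,\ldots,W_N$ are compact.
\begin{itemize}
\item[(i)] If the action spaces are compact, then Assumption~\ref{as1} holds, $\gamma\mapsto S_\gamma$ is continuous, and the team has the existence property.
\item[(ii)] In general, a cost has an optimal policy if it has a minimizing sequence along which the laws of $\bu$ are tight.
\end{itemize}
\end{theorem}

\begin{proof}
Let $\gamma^n\to\gamma$ be tuples of sub-stochastic kernels, and define $S_\gamma$ by the same formula as before. Let $g=r(x)\prod_ib_i(y_i)e_i(u_i)$, with $r,b_i$ bounded and continuous and $e_i\in C_c(\sU_i)$. We first prove
\begin{equation}\label{test}
\int g\,dS_{\gamma^n}\to\int g\,dS_\gamma .
\end{equation}
Let $K_i$ be the support of $e_i$, and put $\mathcal B_i=L_1\bigl(\rP,C(K_1\times\cdots\times K_i)\bigr)$. For $F\in\mathcal B_i$ define
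\[
L_i^\gamma F(x,\bu^{<i})=\iint b_i(y_i)\,e_i(u_i)\,F(x,\bu^{<i},u_i)\,\gamma_i(du_i|y_i)\,W_i(dy_i|x,\bu^{<i}).
\]
For each $x$ we have $\sup|L_i^\gamma F(x,\cdot)|\le\|b_i\|_\infty\|e_i\|_\infty\sup|F(x,\cdot)|$. The functions $F=a(x,\bu^{<i})e(u_i)$, with $a\in\mathcal B_{i-1}$ bounded and $e\in C(K_i)$, span a dense subspace of $\mathcal B_i$. For such $F$,
\[
L_i^\gamma F=a\cdot W_if^\gamma,\qquad f^\gamma(y)=b_i(y)\int e_ie\,d\gamma_i(\,\cdot\,|y),
\]
and $f^{\gamma^n}\to f^\gamma$ weak$^*$.

Let $i\ge2$. Every bounded Borel $f$ is an $L_1(\mu_i)$-limit of uniformly bounded continuous functions, so Definition~\ref{cpt} gives $W_if\in\mathcal B_{i-1}$. It also gives $W_if^{\gamma^n}\to W_if^\gamma$ in $\mathcal B_{i-1}$. By density, the operators $L_i^{\gamma^n}:\mathcal B_i\to\mathcal B_{i-1}$ are uniformly bounded and converge strongly to $L_i^\gamma$.

For $i=1$, put $\ell^\gamma(F)=\int r\,L_1^\gamma F\,d\rP$. If $F=a(x)e(u_1)$, then $\ell^\gamma(F)$ is the integral of $f^\gamma$ against a signed measure with bounded density with respect to $\mu_1$. Hence the uniformly bounded functionals $\ell^{\gamma^n}$ converge to $\ell^\gamma$ pointwise on $\mathcal B_1$. Since $\int g\,dS_\gamma=\ell^\gamma(L_2^\gamma\cdots L_N^\gamma1)$, we obtain \eqref{test}.

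(i) Definition~\ref{cpt}, applied to indicators of sets with $\mu_i(A_n)\to0$, gives Assumption~\ref{as1}-(b). Continuity follows from \eqref{test} and Proposition~\ref{prod}. The existence property follows from the last assertion of Theorem~\ref{main}.

(ii) Pass to a subsequence of the minimizing sequence that converges to a tuple $\gamma$ of sub-stochastic kernels. Apply \eqref{test} with $r=b_i=1$ and with cut-off functions $e_i$. By tightness, $S_\gamma$ has mass one. Place the missing mass of each $\gamma_i$ on a fixed action. The resulting policy $\gamma^*$ satisfies $S_{\gamma^*}\ge S_\gamma$, so the two measures are equal. Tightness extends \eqref{test} to $e_i\in C_b(\sU_i)$. Thus $S_{\gamma^n}\to S_{\gamma^*}$, and $\gamma^*$ is optimal by \eqref{lsc}.
\end{proof}

\section{Existence of the Optimal Strategy for Static Team Problems}\label{stat}

In this section the action spaces are compact, $N\ge2$, and $\mu_i$ is the law of $y_i$. We begin with a fixed team whose agents have identical channels.

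\begin{theorem}\label{identical}
Let $W_i=W$ for all $i$, and let $\mu$ be the law of $y_1$. Suppose that each $\sU_i$ has at least two points, and that $\mu\ll W(\,\cdot\,|x)$ for all $x$ in a set of positive probability. Then the team has the existence property if and only if $W:L_\infty(\mu)\to L_1(\rP)$ is compact.
\end{theorem}

\begin{proof}
Sufficiency is Theorem~\ref{suff}. For necessity, note that $\mu^{\otimes N}\ll W(\,\cdot\,|x)^{\otimes N}$ on a set of positive probability. So Remark~\ref{rem2}-(i) applies, and $\gamma\mapsto S_\gamma$ is continuous by Theorem~\ref{main}.

Let $|f_n|\le1$ and $f_n\to0$ weak$^*$. For $i=1,2$, choose $e_i\in C_b(\sU_i)$ taking the values $1$ and $-1$ at two actions. Let Agent~$i$ play these actions with probabilities $(1\pm f_n(y_i))/2$, and fix the policies of the other agents. The expectation of $e_1(u_1)e_2(u_2)$ is $\int(Wf_n)^2\,d\rP$. Under the limiting policy it is zero. Hence $Wf_n\to0$ in $L_2(\rP)$.
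\end{proof}

We now drop full support. A \emph{sensor} is a Borel stochastic kernel $V_i$ on $\sY_i$ given a Polish input space $\sZ_i$. A team is \emph{built from} $V_1,\ldots,V_N$ if
\[
W_i(\,\cdot\,|x,\bu^{<i})=V_i\bigl(\,\cdot\,|h_i(x,\bu^{<i})\bigr),
\]
where the signals $h_i$ are Borel and continuous in the actions. The state space, the prior and the compact action spaces are arbitrary. In a static team we take $h_i=h_i(x)$. If $h_i(x)$ has law $m_i$, then $\mu_i=\int V_i(\,\cdot\,|z)\,m_i(dz)$, and the \emph{observation operator} is
\[
T_i:L_\infty(\mu_i)\to L_1(m_i),\qquad T_if=V_if.
\]

The next lemma shows that any two non-compact sensors can be made to share fine detail, however different they are.

\begin{lemma}\label{couple}
Suppose $T_1$ and $T_2$ are not compact. Then there are $p\in(0,1)$, probability measures $m_i'$ with $p\,m_i'\le m_i$, and a coupling $\pi$ of $m_1'$ and $m_2'$, such that
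\[
B(f,g)=\int T_1f(z_1)\,T_2g(z_2)\,\pi(dz_1,dz_2)
\]
is not weak$^*$ lower semi-continuous on the product of the unit balls of $L_\infty(\mu_1)$ and $L_\infty(\mu_2)$.
\end{lemma}

\begin{proof}
Choose $|f_n|\le1$ with $f_n\to0$ weak$^*$ and $\inf_n\|T_1f_n\|_{L_1(m_1)}>0$. Then $T_1f_n\to0$ weak$^*$ in $L_\infty(m_1)$, and in particular at every atom of $m_1$. Hence the non-atomic part of $m_1$ is not zero. Let $m_1'$ be its normalization. For some $\delta\in(0,1]$ and all large $n$, we have $\|T_1f_n\|_{L_1(m_1')}\ge\delta$. Define $g_n$ and $m_2'$ in the same way, decreasing $\delta$ if necessary. Let $p>0$ be smaller than the masses of both non-atomic parts.

We construct finite partitions $\mathcal P_k$ of $\sZ_1$ and signs $s_k:\sZ_1\to\{-1,1\}$. Expectations and norms refer to $m_1'$, and $\mathcal P_0$ is trivial. Given $\mathcal P_{k-1}$, choose a later member of the sequence and relabel it $f_k$, so that $\varphi_k=T_1f_k$ satisfies
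\begin{equation}\label{past}
\|E[\varphi_k|\mathcal P_{k-1}]\|_2\le1/k .
\end{equation}
Split each cell of $\mathcal P_{k-1}$ into two halves of equal measure, with $\varphi_k$ at least its median on one half and at most its median on the other. Let $s_k$ be $1$ on the first half and $-1$ on the second. The mean deviation from a median is at least half the mean deviation from the mean, so
\begin{equation}\label{now}
E[\varphi_ks_k]\ge(\delta-1/k)/2 .
\end{equation}
Finally, choose $\mathcal P_k$ to refine these halves and to satisfy
\begin{equation}\label{future}
\|\varphi_k-E[\varphi_k|\mathcal P_k]\|_2\le1/k .
\end{equation}
The $s_k$ are independent fair signs. In the same way, construct $\psi_k=T_2g_k$ and signs $t_k$ on $(\sZ_2,m_2')$.

Put $\rho=\delta^2/8$ and define $\pi$ as follows. Draw $z_1\sim m_1'$ and flip each $s_k(z_1)$ independently with probability $(1-\rho)/2$. Then draw $z_2$ from $m_2'$, conditioned on $(t_k(z_2))_k$ being the resulting sequence. For a finite set $A$ of indices, put $\hat\varphi_k(A)=E[\varphi_k\prod_{j\in A}s_j]$, and define $\hat\psi_k(A)$ likewise. Expanding the conditional expectations given the signs in Walsh series, we get
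\[
B(f_k,g_k)=\sum_A\rho^{|A|}\hat\varphi_k(A)\,\hat\psi_k(A).
\]
By \eqref{past}, \eqref{future} and Bessel's inequality, the terms with $A=\emptyset$ or $A=\{j\}$, $j\ne k$, contribute at most $2/k^2$ in absolute value. The terms with $|A|\ge2$ contribute at most $\rho^2$. Using \eqref{now} for $A=\{k\}$, we find
\[
\liminf_kB(f_k,g_k)\ge\rho\delta^2/4-\rho^2=\rho^2 .
\]
Thus $(-f_k,g_k)\to(0,0)$, while $\limsup_kB(-f_k,g_k)<0=B(0,0)$.
\end{proof}

\begin{theorem}\label{static1}
Fix sensors $V_i$ and input laws $m_i$. The following are equivalent.
\begin{itemize}
\item[(a)] Every static team built from $V_1,\ldots,V_N$ with $h_i(x)\sim m_i$ has the existence property.
\item[(b)] At most one of the operators $T_1,\ldots,T_N$ is not compact.
\end{itemize}
If $T_1$ and $T_2$ are not compact, then (a) fails already for actions $\pm1$ and the cost $1_{\{u_1u_2\ne\theta\}}$, where $\theta=\pm1$ is a component of the state.
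\end{theorem}

\begin{proof}
Under (b), renumber the agents so that $T_2,\ldots,T_N$ are compact, and apply Theorem~\ref{suff}.

Suppose that $T_1$ and $T_2$ are not compact, and take $p,m_i',\pi,B$ from Lemma~\ref{couple}. Let $Q_{i,n}$ be the kernels \eqref{Q} for $m_i'$. Obtain $\pi_n$ from $\pi$ by applying $Q_{1,n}$ and $Q_{2,n}$ independently to the two coordinates. Then $\pi_n$ is a coupling of $m_1'$ and $m_2'$, and
\[
B_n(f,g):=\int T_1f\cdot T_2g\;d\pi_n=\int Q_{1,n}T_1f\cdot Q_{2,n}T_2g\;d\pi\ \longrightarrow\ B(f,g).
\]
Each $B_n$ is a finite sum of products of a weak$^*$ continuous functional of $f$ and one of $g$. By Lemma~\ref{james}, there are weights for which $B-\sum_na_nB_n$ has no minimizer on the product of the unit balls.

Let $x=(\theta,z_1,\ldots,z_N)$ and $h_i(x)=z_i$, with the following prior.
\begin{itemize}
\item With probability $p/2$, let $\theta=-1$ and $(z_1,z_2)\sim\pi$.
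\item With probability $p/2$, let $\theta=1$ and $(z_1,z_2)\sim\sum_na_n\pi_n$.
\item With probability $1-p$, let $\theta,z_1,z_2$ be independent, with $\theta$ fair and $z_i\sim(m_i-pm_i')/(1-p)$.
\end{itemize}
The remaining $z_i\sim m_i$ are drawn independently. Then $z_i\sim m_i$ for all $i$. Let $f$ and $g$ be the conditional means of $u_1$ given $y_1$ and of $u_2$ given $y_2$. They range over the unit balls, and the expected cost is
\[
\frac12+\frac p4\Bigl(B-\sum_na_nB_n\Bigr)(f,g).
\]
Hence no policy is optimal.
\end{proof}

A sensor $V$ is \emph{dominated} if there is a probability measure $\nu$ with $V(\,\cdot\,|z)\ll\nu$ for all $z$. The next proof uses a tree construction of the kind used by Stegall \cite{Ste75}.

\begin{lemma}\label{dom}
A sensor is dominated if and only if its observation operator is compact for every input law.
\end{lemma}

\begin{proof}
Let $\nu$ dominate $V$. A uniformly bounded sequence $f_n$ has a subsequence that converges weak$^*$ in $L_\infty(\nu)$. Along it $Vf_n$ converges pointwise, and hence in $L_1(m)$ for every $m$.

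Now suppose that $V$ is not dominated. Let $\mathcal A$ be a countable algebra generating the Borel sets of the output space. Refine the Polish topology of the input space $\sZ$, keeping its Borel sets, so that $V(A|\,\cdot\,)$ is continuous for all $A\in\mathcal A$ \cite[Theorem~13.11]{Kec95}. Fix a complete metric for this topology.

Call a set $O\subset\sZ$ \emph{$\varepsilon$-small} if there is a probability measure $\nu$ such that $V(A|z)\le\varepsilon$ for all $z\in O$ and all $\nu$-null sets $A$. By mixing the measures, we see that countable unions of $\varepsilon$-small sets are $\varepsilon$-small. In the same way, if $\sZ$ were $1/k$-small for every $k$, then $V$ would be dominated. So we can fix $\varepsilon>0$ for which $\sZ$ is not $\varepsilon$-small. Remove the union of all $\varepsilon$-small open sets, which is $\varepsilon$-small by second countability. What remains is a nonempty closed set $D$ with no nonempty $\varepsilon$-small relatively open subset.

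We construct nonempty relatively open sets $O_s\subset D$ for finite binary words $s$, starting with $O_\emptyset=D$. Suppose they are given for the words of length $n-1$. Pick points $z_{s0}\in O_s$, and let $\nu$ be the average of the measures $V(\,\cdot\,|z_{s0})$. For each $s$, there are a point $z_{s1}\in O_s$ and a $\nu$-null set $A_s$ with $V(A_s|z_{s1})>\varepsilon$. Approximating $\bigcup_sA_s$ by a member of $\mathcal A$, we find $F_n\in\mathcal A$ with
\[
V(F_n|z_{s0})<\varepsilon/2,\qquad V(F_n|z_{s1})>\varepsilon\qquad\text{for all }s .
\]
Choose neighborhoods $O_{s0}$ and $O_{s1}$ of these points on which the inequalities persist, with diameters less than $1/n$ and closures in $O_s$.

An infinite binary sequence $\sigma$ determines a point $\zeta(\sigma)$ that lies in all the sets along it, and $\zeta$ is continuous. Let $m$ be the law of $\zeta(\sigma)$ under fair coin tossing. Then
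\[
E\bigl[(2\sigma_n-1)\,V(F_n|\zeta(\sigma))\bigr]\ge\varepsilon/4\qquad\text{for all }n.
\]
The signs $2\sigma_n-1$ tend to zero weak$^*$. Hence no subsequence of $V(F_n|\,\cdot\,)$ converges in $L_1(m)$.
\end{proof}

Theorem~\ref{static1} and Lemma~\ref{dom} together prove the following.

\begin{theorem}\label{static2}
Every static team built from $V_1,\ldots,V_N$ has the existence property if and only if at most one of these sensors is not dominated.
\end{theorem}

\section{Existence of the Optimal Strategy for Dynamic Team Problems}\label{dyn}

Continuity in total variation, the hypothesis of \cite{Sal17} for static teams, is thus stronger than static teams need. For dynamic teams it is the exact condition. A related failure under setwise continuity is known for partially observed Markov decision processes \cite{FKZ16}.

\begin{theorem}\label{dynamic}
Every team with compact action spaces built from $V_1,\ldots,V_N$ has the existence property if and only if $z\mapsto V_i(\,\cdot\,|z)$ is continuous in total variation for each $i\ge2$.
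\end{theorem}

\begin{proof}
Suppose $V_i$ is continuous in total variation. Take a dense sequence $(z_k)$ in $\sZ_i$. Then $\mu_i=\sum_k2^{-k}V_i(\,\cdot\,|z_k)$ dominates $V_i$. For fixed $x$ and compact $K$, the densities of $W_i(\,\cdot\,|x,\bu^{<i})$, $\bu^{<i}\in K$, form a compact subset of $L_1(\mu_i)$. A bounded weak$^*$ null sequence tends to zero uniformly on such a set. So $W_i$ is compact, and sufficiency follows from Theorem~\ref{suff}.

Conversely, suppose that for some $i\ge2$ we have $z_n\to z_\infty$ and
\[
d_n:=d_{TV}\bigl(V_i(\,\cdot\,|z_n),V_i(\,\cdot\,|z_\infty)\bigr)\to d>0 .
\]
Put $d_\infty=0$. Let $x$ be a fair bit, let $\sU_1=\{1,2,\ldots,\infty\}$ with its compact topology, and let $\sU_i=\{0,1\}$. Set $h_i=z_{u_1}$ if $x=1$ and $h_i=z_\infty$ if $x=0$. All other signals are constant, and all other action spaces are singletons. Consider the bounded continuous cost
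\[
c=1_{\{u_i\ne x\}}+\chi(u_1),\qquad\chi(n)=\tfrac12|d_n-d|+\tfrac1n,\quad\chi(\infty)=0 .
\]
The action $u_1$ is independent of $x$. Given $u_1=n$, the least probability of error for Agent~$i$ is $(1-d_n)/2$. The number $(1-d_n)/2+\chi(n)$ exceeds $(1-d)/2$ for every $n\le\infty$, and it tends to $(1-d)/2$ as $n$ increases through finite values. So the infimum is $(1-d)/2$, and it is not attained.
\end{proof}

Compactness is also necessary in a fixed dynamic team, in which an informed leader signals to several followers.

\begin{theorem}\label{leader}
Let $N\ge3$, $y_1=x$, and $W_i(\,\cdot\,|x,\bu^{<i})=W(\,\cdot\,|x,u_1)$ for $i\ge2$. Suppose that Assumption~\ref{as1} holds with $\mu_1=\rP$ and $\mu_2=\cdots=\mu_N=\mu$, and that $\sU_2$ and $\sU_3$ have at least two points. Let $0<\varepsilon<1$. Then the team with outage probability $\varepsilon$ has the existence property if and only if $W$ is compact. If $W$ does not depend on $x$, this holds if and only if $W$ is continuous in total variation.
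\end{theorem}

\begin{proof}
By Corollary~\ref{outage} and Theorem~\ref{suff}, the first assertion follows once we show that continuity of $\gamma\mapsto S_\gamma$ makes $W$ compact. Let $|f_n|\le1$ and $f_n\to0$ weak$^*$. By measurable selection \cite[Proposition~7.50]{BS78}, there are Borel maps $\alpha_n:\sX\to\sU_1$ with
\[
|Wf_n(x,\alpha_n(x))|\ge\sup_u|Wf_n(x,u)|-1/n\qquad\rP\text{-a.s.}
\]
Let Agent~1 use $\alpha_n$, and let Agents~2 and 3 randomize as in the proof of Theorem~\ref{identical}. Then
\[
E[e_2(u_2)e_3(u_3)]=\int\bigl(Wf_n(x,\alpha_n(x))\bigr)^2\,\rP(dx).
\]
This expectation is zero under every limit point of these policies. Since $\bG$ is compact, it tends to zero. Thus $W$ is compact.

Now let $W$ be independent of $x$. By Assumption~\ref{as1}-(b) it is dominated by $\mu$, so continuity in total variation implies compactness as in Theorem~\ref{dynamic}. Conversely, let $W$ be compact and $u^n\to u$. Choose indicators $f_n$ with
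\[
Wf_n(u^n)-Wf_n(u)=d_{TV}\bigl(W(\,\cdot\,|u^n),W(\,\cdot\,|u)\bigr).
\]
Along any subsequence with $f_n\to f$ weak$^*$, we have $Wf_n\to Wf$ uniformly. The function $Wf$ is continuous, as shown in the proof of Theorem~\ref{suff}. Hence the distances tend to zero.
\end{proof}

\section{Additive Noise Channels}\label{add}

Let $y_i=h_i(x,\bu^{<i})+v_i\in\R^{k_i}$, where the noises $v_i\sim\nu_i$ are independent of each other and of $x$. A law $\nu$ is a \emph{Rajchman measure} if its characteristic function $\hat\nu$ vanishes at infinity. Laws with densities have this property, and so do many singular laws.

\begin{lemma}\label{raj}
Let $V(\,\cdot\,|z)$ be the law of $z+v$, where $v\sim\nu$.
\begin{itemize}
\item[(i)] For an input law $m$ with a density, the observation operator $T$ is compact if and only if $\nu$ is a Rajchman measure.
\item[(ii)] $V$ is dominated if and only if it is continuous in total variation, and this holds if and only if $\nu$ has a density.
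\end{itemize}
\end{lemma}

\begin{proof}
(i) Let $\nu$ be Rajchman and let $f_n$ be uniformly bounded. After passing to a subsequence and subtracting its limit, we may assume that $f_n\to0$ weak$^*$ for Lebesgue measure. Let $g_n=f_n1_{\{|y|\le R\}}$. The transforms $\hat g_n$ are bounded in $L_2$ and in $L_\infty$, and they tend to zero pointwise. Since $\hat\nu$ vanishes at infinity, Plancherel's theorem gives $Tg_n\to0$ in $L_2(dz)$. These functions are uniformly bounded and $m$ has a density, so $Tg_n\to0$ in $L_1(m)$. Also, $\|T(f_n-g_n)\|_{L_1(m)}$ is at most a constant times $(m*\nu)(|y|>R)$. Letting $R\to\infty$ proves compactness.

Conversely, suppose $|\xi_n|\to\infty$ and $|\hat\nu(\xi_n)|\ge\delta>0$. The operator $T$ maps $e^{\mathrm i\xi_n\cdot y}$ to $\hat\nu(\xi_n)e^{\mathrm i\xi_n\cdot z}$. These images have modulus at least $\delta$, and they tend to zero weakly by the Riemann--Lebesgue lemma. So $T$ is not compact.

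(ii) If $\nu$ has a density, continuity of translation in $L_1$ gives continuity in total variation, and this gives domination. Suppose $\eta$ dominates $V$, and let $A$ be Lebesgue null. By Fubini's theorem, $\eta(A+z)=0$ for some $z$. Hence $\nu(A)=V(A+z|z)=0$.
\end{proof}

\begin{corollary}\label{noise}
Let $N\ge2$, and consider additive noise teams with compact action spaces.
\begin{itemize}
\item[(i)] Fix input laws with densities. All static teams with these input laws have the existence property if and only if at most one $\nu_i$ is not Rajchman.
\item[(ii)] All static teams have the existence property if and only if at most one $\nu_i$ has no density.
\item[(iii)] All teams, static or dynamic, have the existence property if and only if $\nu_2,\ldots,\nu_N$ have densities.
\item[(iv)] Let $x\sim\mathcal N(0,1)$ and $y_i=x+v_i$, where $\nu_i=(1-\varepsilon)\nu+\varepsilon\mathcal N(0,1)$ for all $i$ and $0<\varepsilon<1$. Let each agent have at least two actions. This team has the existence property if and only if $\nu$ is Rajchman.
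\end{itemize}
\end{corollary}

\begin{proof}
Combine Lemma~\ref{raj} with Theorems~\ref{static1}, \ref{static2}, \ref{dynamic} and \ref{identical}, in this order. In (iv), the law of $y_1$ has a density, and Lebesgue measure is absolutely continuous with respect to every $W(\,\cdot\,|x)$.
\end{proof}

For an example of (iv), let $\nu$ be the law of $\sum_{k\ge0}\pm\beta^{-k}$, with $\beta>1$ and independent fair signs. This is the stationary law of a stable first-order filter driven by binary noise. Recall that a Pisot number is an algebraic integer greater than one whose other conjugates lie in the open unit disk. By the theorem of Erd\H{o}s and Salem \cite{Erd39,Sal63}, $\nu$ fails to be Rajchman exactly when $\beta$ is a Pisot number other than $2$. These are therefore exactly the parameters at which the team loses the existence property.

For instance, it fails at $\beta=4$ and at the golden ratio, and it holds at $\beta=9/2$. For $\beta>3$, the difference of two samples from $\nu$ lies in a Lebesgue null set. The law of $\by$ is then not absolutely continuous with respect to the product of its marginals. So the theorems based on a reduction to independent observations do not cover the case $\beta=9/2$.

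\section{Witsenhausen's Counterexample and the Relay Channel}\label{wit}

We return to the two applications in \cite{Sal17}, keeping their real actions and quadratic costs and changing only the noise. In Witsenhausen's problem, $y_1\sim\mathcal N(0,1)$ and $y_2=u_1+v$, with $v\sim\nu$ independent of $y_1$. The cost is
\[
l(u_1-y_1)^2+(u_2-u_1)^2,\qquad l>0 .
\]
In the relay problem, $x$ is Gaussian, $y_1=x+v_0$, and $y_i=u_{i-1}+v_{i-1}$ for $i\ge2$, with independent noises. The cost is $(u_N-x)^2+\sum_{i<N}l_iu_i^2$, with all $l_i>0$.

\begin{theorem}
Witsenhausen's problem has an optimal policy if $\nu$ has a density. The relay problem has an optimal policy if $v_1,\ldots,v_{N-1}$ have densities, whatever the law of $v_0$.
\end{theorem}

\begin{proof}
By Lemma~\ref{raj}-(ii) and the proof of Theorem~\ref{dynamic}, the channels after the first are compact. In both problems the zero policy has finite cost, and a bound on the expected cost bounds the second moments of all actions. Theorem~\ref{suff}-(ii) applies.
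\end{proof}

The densities need not be positive or semi-continuous. In the other direction, existence is destroyed by a singular component of any size, such as an atom at zero. Let $\Phi(l)$ be the optimal cost in Witsenhausen's problem with $\nu=\mathcal N(0,1)$.

\begin{theorem}
Let $\nu=(1-p)\mathcal N(0,1)+p\,\nu_s$, where $0<p<1$ and $\nu_s$ is singular with respect to Lebesgue measure. For every $l>0$, the infimal cost in Witsenhausen's problem is $(1-p)\,\Phi\bigl(l/(1-p)\bigr)$, and no policy attains it.
\end{theorem}

\begin{proof}
It suffices to consider deterministic policies. Put $l'=l/(1-p)$, and let $w\sim\mathcal N(0,1)$ and $v_s\sim\nu_s$ be independent of $y_1$. Let $J'$ be the expected cost with noise $w$ and weight $l'$. The expected cost with noise $\nu$ is
\begin{equation}\label{split}
J(\gamma)=(1-p)J'(\gamma)+p\,E\bigl[(\gamma_2(u_1+v_s)-u_1)^2\bigr].
\end{equation}
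In particular, $J\ge(1-p)\Phi(l')$.

To approach this bound, we signal through very small changes of the action, an idea that goes back to Bismut \cite{Bis73}. Start with a policy that nearly minimizes $J'$, and clip both of its components to $[-M,M]$. The second-stage cost increases by at most $4M^2\,\mathrm{Prob}(|u_1|>M)$, which tends to zero because $E[u_1^2]<\infty$. The first-stage cost converges as $M\to\infty$. So we may take both components bounded. The function
\[
\varphi(u)=E\bigl[(\gamma_2(u+w)-u)^2\bigr]
\]
is then continuous. Hence we may also assume that $\gamma_1$ takes finitely many values $b_1,\ldots,b_k$, and small changes of these values change $J'$ little.

Let $A$ be a Lebesgue null Borel set with $\nu_s(A)=1$. By Fubini's theorem, $\nu_s(A+t)=0$ for almost every $t$. Move the values slightly so that $\nu_s(A+b_j-b_i)=0$ whenever $i\ne j$. On the null set $\bigcup_j(b_j+A)$, redefine $\gamma_2(y)$ as the first $b_j$ with $y\in b_j+A$. This leaves $J'$ unchanged and makes the last term of \eqref{split} vanish. The formula for the infimum follows.

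Suppose now that $\gamma$ attains the infimum. Then $\gamma$ minimizes $J'$, and
\begin{equation}\label{decode}
\gamma_2(u_1+v_s)=u_1\quad\text{a.s.}
\end{equation}
Since $u_1+w$ has a positive density, $\gamma_2$ agrees Lebesgue-a.e.\ with $g(y)=E[u_1|u_1+w=y]$. The function $g$ is a ratio of Gaussian convolutions, so it is real analytic. Choose $R$ with $\mathrm{Prob}(|u_1|\le R)\ge1/2$. By Jensen's inequality,
\[
e^{(g(y)-y)^2/2}\le E\bigl[e^{(u_1-y)^2/2}\,\big|\,u_1+w=y\bigr]=\frac1{E[e^{-(u_1-y)^2/2}]}\le2e^{(|y|+R)^2/2}.
\]
Thus $g$ grows at most linearly, and the function $\varphi$ defined by this $\gamma_2$ is smooth.

Almost surely, $u_1$ minimizes $u\mapsto l'(u-y_1)^2+\varphi(u)$. As in Wu and Verd\'u \cite{WV11}, the first-order condition gives
\[
y_1=u_1+\varphi'(u_1)/(2l').
\]
A smooth map of the line sends null sets to null sets, and $y_1$ has a density. Hence $u_1$ has a density, and so does $u_1+v_s$. We may therefore replace $\gamma_2$ by $g$ in \eqref{decode}.

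By Fubini's theorem, there is a number $a$ such that $g(u+a)=u$ on a set of positive Lebesgue measure. By analyticity, $g(y)=y-a$ for all $y$. The estimation error $u_1-g(u_1+w)=a-w$ then has covariance $-1$ with $u_1+w$. But the error of a conditional mean is uncorrelated with the observation. This contradiction completes the proof.
\end{proof}

\section{Conclusion}\label{conc}

Under Assumptions~\ref{as1} and \ref{as2}, a sequential team has optimal policies for all costs exactly when its strategic measure is continuous in the $w^*$-topology on policies. When only the sensors are prescribed, the exact conditions are domination for static teams and continuity in total variation for dynamic teams, with one sensor exempt in each case. If the input laws of a static team are also prescribed, compactness replaces domination.

Two questions are not settled here. The first is to characterize fixed teams without full support, such as teams whose agents always share a non-atomic observation. The second is to decide when the cost in Theorem~\ref{main} can be chosen bounded.

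\begin{thebibliography}{99}

\bibitem{Mar55} J.~Marschak, ``Elements for a theory of teams,'' \emph{Management Sci.}, vol.~1, pp.~127--137, 1955.

\bibitem{Rad62} R.~Radner, ``Team decision problems,'' \emph{Ann. Math. Statist.}, vol.~33, pp.~857--881, 1962.

\bibitem{Wit75} H.~S. Witsenhausen, ``The intrinsic model for discrete stochastic control: Some open problems,'' in \emph{Lecture Notes in Econ. and Math. Systems}, vol.~107. Springer, 1975, pp.~322--335.

\bibitem{Wit68} H.~S. Witsenhausen, ``A counterexample in stochastic optimum control,'' \emph{SIAM J. Control}, vol.~6, pp.~131--147, 1968.

\bibitem{GYBL15} A.~Gupta, S.~Y\"uksel, T.~Ba\c{s}ar, and C.~Langbort, ``On the existence of optimal policies for a class of static and sequential dynamic teams,'' \emph{SIAM J. Control Optim.}, vol.~53, pp.~1681--1712, 2015.

\bibitem{YS17} S.~Y\"uksel and N.~Saldi, ``Convex analysis in decentralized stochastic control, strategic measures, and optimal solutions,'' \emph{SIAM J. Control Optim.}, vol.~55, pp.~1--28, 2017.

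\bibitem{Sal17} N.~Saldi, ``A topology for team policies and existence of optimal team policies in stochastic team theory,'' arXiv:1711.00639, 2017.

\bibitem{Yuk20} S.~Y\"uksel, ``A universal dynamic program and refined existence results for decentralized stochastic control,'' \emph{SIAM J. Control Optim.}, vol.~58, pp.~2711--2739, 2020.

\bibitem{Wit88} H.~S. Witsenhausen, ``Equivalent stochastic control problems,'' \emph{Math. Control Signals Systems}, vol.~1, pp.~3--11, 1988.

\bibitem{ZB26} Q.~Zhu and T.~Ba\c{s}ar, ``A multistage extension of Witsenhausen's counterexample with linear signaling,'' arXiv:2611.11181, 2026.

\bibitem{MW85} P.~R. Milgrom and R.~J. Weber, ``Distributional strategies for games with incomplete information,'' \emph{Math. Oper. Res.}, vol.~10, pp.~619--632, 1985.

\bibitem{Sal23} N.~Saldi, ``Common information approach for static team problems with Polish spaces and existence of optimal policies,'' arXiv:2309.07571, 2023.

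\bibitem{SY22} N.~Saldi and S.~Y\"uksel, ``Geometry of information structures, strategic measures and associated stochastic control topologies,'' \emph{Probab. Surveys}, vol.~19, pp.~450--532, 2022.

\bibitem{Sti11} M.~B. Stinchcombe, ``Balance and discontinuities in infinite games with type-dependent strategies,'' \emph{J. Econom. Theory}, vol.~146, pp.~656--671, 2011.

\bibitem{HL17} Z.~Hellman and Y.~J. Levy, ``Bayesian games with a continuum of states,'' \emph{Theor. Econ.}, vol.~12, pp.~1089--1120, 2017.

\bibitem{Sim72} S.~Simons, ``A convergence theorem with boundary,'' \emph{Pacific J. Math.}, vol.~40, pp.~703--708, 1972.

\bibitem{Jam64} R.~C. James, ``Weakly compact sets,'' \emph{Trans. Amer. Math. Soc.}, vol.~113, pp.~129--140, 1964.

\bibitem{Hol73} J.~R. Holub, ``Reflexivity of $L(E,F)$,'' \emph{Proc. Amer. Math. Soc.}, vol.~39, pp.~175--177, 1973.

\bibitem{EK86} S.~N. Ethier and T.~G. Kurtz, \emph{Markov Processes: Characterization and Convergence}. Wiley, 1986.

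\bibitem{Val90} M.~Valadier, ``Young measures,'' in \emph{Methods of Nonconvex Analysis}, Lecture Notes in Math., vol.~1446. Springer, 1990, pp.~152--188.

\bibitem{HY21} I.~Hogeboom-Burr and S.~Y\"uksel, ``Sequential stochastic control (single or multi-agent) problems nearly admit change of measures with independent measurements,'' arXiv:2111.15120, 2021.

\bibitem{JMR95} J.-L. Joly, G.~M\'etivier, and J.~Rauch, ``Trilinear compensated compactness and nonlinear geometric optics,'' \emph{Ann. of Math.}, vol.~142, pp.~121--169, 1995.

\bibitem{Chr22} M.~Christ, ``On implicitly oscillatory quadrilinear integrals,'' arXiv:2204.03780, 2022.

\bibitem{Ste75} C.~Stegall, ``The Radon--Nikodym property in conjugate Banach spaces,'' \emph{Trans. Amer. Math. Soc.}, vol.~206, pp.~213--223, 1975.

\bibitem{Kec95} A.~S. Kechris, \emph{Classical Descriptive Set Theory}. Springer, 1995.

\bibitem{FKZ16} E.~A. Feinberg, P.~O. Kasyanov, and M.~Z. Zgurovsky, ``Partially observable total-cost Markov decision processes with weakly continuous transition probabilities,'' \emph{Math. Oper. Res.}, vol.~41, pp.~656--681, 2016.

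\bibitem{BS78} D.~P. Bertsekas and S.~E. Shreve, \emph{Stochastic Optimal Control: The Discrete Time Case}. Academic Press, 1978.

\bibitem{Erd39} P.~Erd\H{o}s, ``On a family of symmetric Bernoulli convolutions,'' \emph{Amer. J. Math.}, vol.~61, pp.~974--976, 1939.

\bibitem{Sal63} R.~Salem, \emph{Algebraic Numbers and Fourier Analysis}. Heath, 1963.

\bibitem{Bis73} J.-M. Bismut, ``An example of interaction between information and control: The transparency of a game,'' \emph{IEEE Trans. Automat. Control}, vol.~18, pp.~518--522, 1973.

\bibitem{WV11} Y.~Wu and S.~Verd\'u, ``Witsenhausen's counterexample: A view from optimal transport theory,'' in \emph{Proc. 50th IEEE Conf. Decision and Control}, 2011, pp.~5732--5737.

\end{thebibliography}

\end{document}
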